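\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title[The entropy of interference]{The Entropy of Interference: a Shannon--McMillan--Breiman Theorem for Super-Critical SINR Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
We determine the information content of the signal-to-interference-plus-noise ratio (SINR) network, without assuming that links are independent. Devices form a homogeneous Poisson process of intensity $\lambda$ in $[0,1]^d$, $d\ge2$, with exponential powers, path loss $|x|^{-\ell}$, a common threshold $\tau$ and a common interference factor $\gamma$. Let $k$ be the order of the mean degree. When $k$ and $\lambda/k$ exceed a fixed power of $\log\lambda$, we prove that
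$$-\log P(G)=\lambda\log\lambda+d\lambda\log k+\lambda\log_+\big(\tau\gamma\,k^{(\ell+1)/d}\big)+O(\lambda)$$
in $L^1$. The same formula without its first term holds for the unlabelled network. The labelled formula holds with error $o(\lambda\log\lambda)$ whenever $k\to\infty$ and $k/\lambda\to0$. The third term is created by interference and has a phase transition. For $\ell>d$ and no noise it raises the unlabelled entropy per device from $d\log k$ to $(d+1/d)\log k$. We also prove that, over all positions, powers and thresholds, there are $n^{(d+2+o(1))n}$ SINR networks on $n$ labelled devices, although a device has only $d+1$ real parameters.
\end{quote}

\textit{Keywords:} Super-critical SINR networks, Poisson point process, asymptotic equipartition property, structural entropy, McMillan theorem, subharmonicity.

\textit{AMS Subject Classification:} 94A17, 60D05, 05C80, 05C30

\section{Introduction and Background}

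\subsection{Introduction}
The Shannon--McMillan--Breiman (SMB) theorem, or asymptotic equipartition property, says that the typical outputs of a source all have about the same probability on the exponential scale. It gives the number of typical outputs and the number of bits needed to store one. Here the source is the SINR network \cite{DBT}, in which two devices are linked if each can decode the other against noise and the interference of all devices.

Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah \cite{SAAD} considered super-critical SINR networks, whose mean degree tends to infinity. They sought an SMB theorem and a McMillan theorem on the cardinality of the space of networks. See \cite{SAD,SKD,SAAD2} for other regimes and \cite{DA} for coloured random graphs. The computations in \cite{SAAD} treat the links as conditionally independent given positions and powers. Under the SINR rule, however, the links are a function of the positions and powers, so those computations describe a different random graph. In this article we answer both questions for the SINR rule itself.

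For spatial graphs with conditionally independent links, equipartition is also studied in \cite{BD}. For deterministic links, the closest result we know is due to Vippathalla, Coon and Badiu \cite{VCB}: the random geometric graph with $n$ vertices and fixed range at most $1/4$ on the $d$-dimensional torus has entropy $(d+o(1))n\log n$. On the counting side, McDiarmid and M\"uller \cite{MM} enumerated disk graphs. Sauermann \cite{Sau} showed that a non-degenerate class defined by fixed polynomial inequalities in $D$ parameters per vertex has $n^{(D+o(1))n}$ members. In these works a link depends on its two endpoints only, and the answer is a count of parameters. In an SINR network each link depends on every device, and we show that the count of parameters gives the wrong answer to both questions.

Here is the heuristic behind the new term. Measure length in units of the spacing between devices. A device has about $k$ neighbours, at distance about $k^{1/d}$. Its links reveal its position to within $k^{1/d-1}$, and they reveal its power and the interference it suffers to relative precision $1/k$. For $\ell>d$ the interference comes mainly from the nearest devices, so the approximate positions predict it only to relative precision $k^{1/d-1}$. This leaves room for $\frac1d\log k$ further nats per device.

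The main difficulty is to show that this room is filled, since the interferences at different devices are strongly dependent. We do so through a lower bound on the determinant of a signed Laplacian with random vertex weights (Lemma~\ref{det}). Its proof adapts the subharmonicity method of Herman \cite{Her} and an inequality of the kind used by Mahler \cite{Mah}. We must also show that the network really reveals positions, powers and interferences. For this we locate each device from the earlier ones, as in \cite{VCB}. The dependence caused by interference is handled by backwards analysis \cite{Sei} and by the $L^2$ method for projections \cite{Kau,PS}.

Section~\ref{S2} states the main results. Sections~\ref{S3}, \ref{S4} and \ref{S5} prove the three parts of Theorem~\ref{key}. Section~\ref{S6} proves Theorem~\ref{smb}, its corollaries and Theorem~\ref{card}. Section~\ref{S7} concludes.

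\subsection{Background}
Fix $d\ge2$ and $\ell>0$, and let $\mathcal D=[0,1]^d$. The constants $\tau>0$ and $\gamma,N_0\ge0$, with $\gamma+N_0>0$, may depend on $\lambda$. Write $b=\tau\gamma$. The network is built as follows.
\begin{itemize}
\item The number $N$ of devices is Poisson with mean $\lambda$. Their positions $X_1,\dots,X_N$ are independent and uniform in $\mathcal D$. We put $d_{ij}=|X_i-X_j|$.
\item The powers $\eta_i$ are independent exponential variables of mean one. (Another mean can be absorbed into $N_0$.)
\item Device $j$ \emph{hears} device $i$ if $\eta_id_{ij}^{-\ell}\ge W_j$, where
$$W_j=\tau N_0+b\sum_{m\ne j}\eta_md_{jm}^{-\ell}$$
is the \emph{level} of $j$. Two devices are linked if each hears the other.
\end{itemize}
This is the link rule of \cite{SAAD}, with uniform intensity and with $\tau,\gamma$ not depending on the power. If the wanted signal is left out of the interference, one gets the same model with $\tau/(1+\tau\gamma)$ in place of $\tau$.

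Let $G$ be the resulting graph on $\{1,\dots,N\}$ and $\bar G$ its isomorphism class. The entropy of $\bar G$ is the structural entropy of \cite{CS}. For a discrete random variable $V$, we write $P(V)$ for its probability mass function evaluated at $V$, and $H(V)=-\E\log P(V)$. Logarithms are natural. Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and $\ell$.

For real $n\ge3$ and $q>0$, let $\sigma_q=\sigma_q(n)$ equal $n^{q/d}$, $n\log n$ or $n$ according as $q>d$, $q=d$ or $q<d$. Define the following functions of $n$:
\begin{equation}\label{par}
\begin{gathered}
w=\tau N_0+b\sigma_\ell,\qquad r=w^{-1/\ell},\qquad k=nr^d,\\
\Delta=\max\big\{1,\,bk^{(\ell+1)/d}\big\},\qquad h=d\log k+\log\Delta .
\end{gathered}
\end{equation}
By Lemma~\ref{mom}, $w$ is the order of a level and $k/n$ is the order of the link probability. So $k$ is the order of the mean degree, and the super-critical regime is $k\to\infty$.

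\section{Main Results}\label{S2}

Theorem~\ref{smb} is the SMB theorem. It is uniform in $\tau$, $\gamma$ and $N_0$.

\begin{theorem}\label{smb}
For $d\ge2$ and $\ell>0$ there are $c,C,k_0>0$ with the following property. Evaluate \eqref{par} at $n=\lambda$, suppose that $k_0\le k\le\lambda/k_0$, and put
$$\cE=\cE(\lambda)=1+\big(k^{-c}+(k/\lambda)^c\big)\log\lambda .$$
Then
$$\E\big|-\log P(G)-\lambda(\log\lambda+h)\big|\le C\lambda\cE,\qquad
\E\big|-\log P(\bar G)-\lambda h\big|\le C\lambda\cE .$$
\end{theorem}

Note that $\cE\le3$ if $\min\{k,\lambda/k\}\ge(\log\lambda)^{1/c}$, and that $\cE=o(\log\lambda)$ if $\min\{k,\lambda/k\}\to\infty$.

The main step concerns a fixed number $n$ of devices. Put $\eps=1/\lceil k/r\rceil$ and quantize device $i$ by
$$\xi_i=(\xi_i^X,\xi_i^\eta,\xi_i^W)=\big(\lfloor X_i/\eps\rfloor,\ \lfloor k\log\eta_i\rfloor,\ \lfloor k\log(W_i/w)\rfloor\big)\in\mathbb Z^{d+2}.$$
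Let $Y_i=(\xi_i^X,\ \xi_i^\eta\bmod\lceil k\rceil,\ \xi_i^W\bmod\lceil\Delta\rceil)$. A symbol without its index denotes the whole family.

\begin{theorem}\label{key}
Condition on $N=n$, and suppose that $k_0\le k\le n/k_0$, where $k_0=k_0(d,\ell)$ is large enough. Then, with $\cE=\cE(n)$,
\begin{itemize}
\item[(i)] $H(G\mid Y)\le Cn\cE$;
\item[(ii)] $H(\xi^W\mid\xi^X,\xi^\eta)\ge n\log\Delta-Cn$;
\item[(iii)] $H(\xi\mid G)\le Cn\cE$.
\end{itemize}
\end{theorem}

\begin{cor}[Phase transition]\label{phase}
Let $N_0=0$ and $k=\lambda^{\alpha+o(1)}$ with $0<\alpha<1$. Then, in $L^1$ as $\lambda\to\infty$,
$$\frac{-\log P(\bar G)}{\lambda\log\lambda}\longrightarrow
\begin{cases}
d\alpha,&\ell\le d-\alpha,\\
d\alpha+(\alpha+\ell-d)/d,&d-\alpha\le\ell\le d,\\
(d+1/d)\alpha,&\ell\ge d.
\end{cases}$$
If instead $\gamma=0$ and $N_0>0$, the limit is $d\alpha$ for every $\ell$. For $G$ each limit is larger by $1$.
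\end{cor}

\begin{cor}[McMillan theorem]\label{mcm}
Under the assumptions of Theorem~\ref{smb}, let $0<\theta<1$. The least cardinality of a set of graphs that contains $G$ with probability at least $\theta$ is $\exp\{\lambda(\log\lambda+h)+O_\theta(\lambda\cE)\}$. For $\bar G$ it is $\exp\{\lambda h+O_\theta(\lambda\cE)\}$.
\end{cor}

The last result counts all SINR networks, typical or not.

\begin{theorem}\label{card}
Fix $d\ge2$ and $\ell>0$. Let $\mathcal G_n$ be the set of graphs on $\{1,\dots,n\}$ obtained from some distinct positions in $\mathcal D$, some positive powers and some $\tau,\gamma,N_0$. For large $n$,
$$(d+2)n\log n-Cn\log\log n\le\log\mathrm{Card}(\mathcal G_n)\le(d+2)n\log n+Cn .$$
\end{theorem}

\begin{remark}
In our notation, the normalization in \cite[Theorem 2.3]{SAAD} is $\lambda k\log\lambda$. By Theorem~\ref{smb}, this exceeds the information content of $G$ by a factor of order $k$.
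\end{remark}

\begin{remark}
A rule given by fixed polynomial inequalities in the positions and powers of the two endpoints produces at most $n^{(d+1+o(1))n}$ graphs \cite[Theorem 1.2]{Sau}. Theorem~\ref{card} exceeds this bound. So does the number of typical networks, when $N_0=0$, $\ell\ge d$ and $d^2/(d^2+1)<\alpha<1$.
\end{remark}

\section{Proof of Theorem~\ref{key}(i) by Quantization}\label{S3}

In Sections~\ref{S3}--\ref{S5} there are $n$ devices and $k_0\le k\le n/k_0$.

\subsection{Basic estimates}
We have $b\le r^{-\ell}/\sigma_\ell$, $\sigma_\ell\ge\max\{n,n^{\ell/d}\}$ and $r\le1$. Hence
\begin{equation}\label{basic}
b\le\min\{k^{-\ell/d},k^{-1}\},\qquad\Delta\le k^{1/d},\qquad \frac r{2k}\le\eps\le\frac rk,\qquad n\eps^d\le\frac1k .
\end{equation}
Let $Z$ be a random integer vector with at most $d+2$ coordinates. Gibbs' inequality, with reference law proportional to $\prod_a(1+|z_a|)^{-2}$, gives
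\begin{equation}\label{int}
H(Z)\le C+C\,\E\log(1+|Z|).
\end{equation}

Let $W_j^{(i)}$ be $W_j$ with the term of device $i$ removed. It depends on none of $X_i,\eta_i,\eta_j$, and
\begin{equation}\label{shift}
W_jd_{ij}^\ell/\eta_i=W_j^{(i)}d_{ij}^\ell/\eta_i+b .
\end{equation}
For $y\in\mathcal D$ let $S_q(y)=\sum_m\eta_m|X_m-y|^{-q}$ and $W(y)=\tau N_0+bS_\ell(y)$, where the sum runs over a fixed set of $n-1$ or $n-2$ indices. Given $X_j$, both $W_j$ and $W_j^{(i)}$ are of this form. In $S_q(X_j)$ the sum is over $m\ne j$. Put $p=\min\{1,d/(2\ell+4)\}$.

\begin{lemma}\label{mom}
Uniformly in $y\in\mathcal D$:
\begin{itemize}
\item[(a)] $\E(S_q(y)/\sigma_q)^p\le C$ for $q\in\{\ell,\ell+1,\ell+2\}$, and $\E(W(y)/w)^p\le C$;
\item[(b)] $\E(w/W(y))^{d/\ell}\le C$.
\end{itemize}
Moreover, two given devices are linked with probability $\asymp k/n$.
\end{lemma}

\begin{proof}
(a) The terms with $|X_m-y|>n^{-1/d}$ have total mean at most
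\begin{equation}\label{far}
n\int_{n^{-1/d}<|z|\le\sqrt d}|z|^{-q}\,dz\le C\sigma_q .
\end{equation}
By subadditivity of $x\mapsto x^p$, the sum of the other terms has $p$th moment at most $Cn\int_{|z|\le n^{-1/d}}|z|^{-qp}dz\le Cn^{qp/d}\le C\sigma_q^p$. Also $W(y)/w\le1+S_\ell(y)/\sigma_\ell$.

(b) Write $S=S_\ell(y)$ and $\sigma=\sigma_\ell$. Since $W(y)/w\ge\min\{1,S/\sigma\}$, it suffices to bound
$$\E(\sigma/S)^{d/\ell}=C\int_0^\infty u^{d/\ell-1}\,\E e^{-uS/\sigma}\,du .$$
With $\theta=u/\sigma$ we have $\E e^{-\theta S}\le\big(\E(1+\theta|X_1-y|^{-\ell})^{-1}\big)^{n-2}$. The cube contains an orthant of the ball of radius $1/2$ about $y$, so
$$\E e^{-\theta S}\le\exp\Big(-cn\int_0^{1/2}\min\{1,\theta z^{-\ell}\}z^{d-1}dz\Big).$$
For $\theta\le1$ the last integral is at least $c\theta^{d/\ell}$, $c\theta\log(e/\theta)$ or $c\theta$ according as $\ell>d$, $\ell=d$ or $\ell<d$. In each case $\E e^{-uS/\sigma}\le\exp(-cu^c)$ for $1\le u\le\sigma$. For $u\ge\sigma$ we use the bound $(1+cu/\sigma)^{-(n-2)}$, which contributes at most $C\sigma^{d/\ell}e^{-cn}\le C$.

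Finally, by \eqref{shift} and (b), $j$ hears $i$ with probability at most $\E\int_{\R^d}\exp(-W_j^{(i)}|z|^\ell)dz\le Cr^d$. Conversely, given $X_i$ and $X_j$, both $W_j^{(i)}$ and $W_i^{(j)}$ are at most $C_1w$ with probability at least $1/2$, for a suitable constant $C_1$. Then $d_{ij}\le r$ and $\eta_i,\eta_j\ge2C_1$ force a link.
\end{proof}

Put $\hat X_j=\eps\xi_j^X$, and let $\Gamma_j$ be the event that $|\hat X_m-\hat X_j|\ge6\sqrt d\,\eps$ for all $m\ne j$. It is determined by $\xi^X$, and
\begin{equation}\label{gam}
\P(\Gamma_j^c)\le Cn\eps^d\le C/k .
\end{equation}
On $\Gamma_j$, moving the devices within their cells of side $\eps$ changes $d_{jm}$ by at most $2\sqrt d\,\eps\le d_{jm}/2$.

\subsection{The upper bound}
We bound the three terms in
$$H(G\mid Y)\le H(\xi^\eta\mid Y)+H(\xi^W\mid\xi^\eta,Y)+H(G\mid\xi).$$

\emph{Powers.} The first term is at most $\sum_iH(\lfloor\xi_i^\eta/\lceil k\rceil\rfloor)\le Cn$, by \eqref{int}.

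\emph{Levels.} On $\Gamma_j$, let $W_j^*$ be the level of $j$ computed from the positions $\hat X_m$ and the powers $e^{\xi_m^\eta/k}$. Off $\Gamma_j$ let $W_j^*=w$. Put $Z_j=\xi_j^W-\lfloor k\log(W_j^*/w)\rfloor$. The pair $(\xi^\eta,Y)$ determines $W_j^*$ and $Z_j\bmod\lceil\Delta\rceil$. So by \eqref{int} the second term is at most $\sum_j\big(C+C\,\E\log(1+|Z_j|/\Delta)\big)$.

Off $\Gamma_j$ we have $|Z_j|\le1+k|\log(W_j/w)|$. By \eqref{gam} and Lemma~\ref{mom} this contributes $O(1)$ to the expectation. On $\Gamma_j$, the $m$th term of $W_j^*$ is that of $W_j$ times a factor $1+O(1/k+\eps/d_{jm})$ lying in $[c,C]$. Hence
$$\frac{|Z_j|}\Delta\le C+C\,\frac{rb\sigma_{\ell+1}}{w\Delta}\cdot\frac{S_{\ell+1}(X_j)}{\sigma_{\ell+1}}\cdot\frac w{W_j}.$$
If $\ell+1>d$, then $rb\sigma_{\ell+1}/w=bk^{(\ell+1)/d}\le\Delta$. Otherwise $rb\sigma_{\ell+1}/w\le r\log n$, because $bn\le w$. Lemma~\ref{mom} now gives $\E\log(1+|Z_j|/\Delta)\le C+r\log n\le C\cE$.

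\emph{Links.} Call the ordered pair $(i,j)$ \emph{undecided} if the cells given by $\xi_i,\xi_j$ contain values of $(X_i,\eta_i,X_j,W_j)$ that satisfy $\eta_i\ge W_jd_{ij}^\ell$ and also values that violate it. The set of undecided pairs is a function of $\xi$. So $H(G\mid\xi)$ is at most $\log2$ times its expected size.

Let $C_1$ be a large constant. The expected number of pairs with $d_{ij}\le C_1\eps$ is $O(n)$, by \eqref{basic}. Any other undecided pair satisfies
$$|\log(W_jd_{ij}^\ell/\eta_i)|\le\delta:=C(1/k+\eps/d_{ij}),\qquad b\le\delta\le1/10 .$$
By \eqref{shift} this implies $|\log(V/\eta_i)|\le3\delta$, where $V=W_j^{(i)}d_{ij}^\ell$. The probability of this over $\eta_i$ is at most $C\delta Ve^{-V/2}$. Integrating over $X_i$ and using Lemma~\ref{mom}(b), we get at most
$$C\,\E\big[k^{-1}(W_j^{(i)})^{-d/\ell}+\eps\,(W_j^{(i)})^{-(d-1)/\ell}\big]\le Cr^d/k=C/n .$$
Thus $H(G\mid\xi)\le Cn$, which proves Theorem~\ref{key}(i). \qed

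\section{Proof of Theorem~\ref{key}(ii) by Subharmonicity}\label{S4}

\subsection{A determinant inequality}
The derivative of the levels with respect to the positions is a Laplacian whose weights have both signs. The next lemma shows that cancellation in its determinant costs only a constant factor per row.

\begin{lemma}\label{det}
Let $A_{jm}$, $1\le j\ne m\le n$, be real numbers, and let $\eta_1,\dots,\eta_n$ be independent exponential variables of mean one. Define a matrix $J$, indexed by $\{1,\dots,n-1\}$, by
$$J_{jj}=\sum_{m\le n,\ m\ne j}\eta_mA_{jm},\qquad J_{jm}=-\eta_mA_{jm}\quad(m\ne j).$$
Then
$$\E\log|\det J|\ge\sum_{j=1}^{n-1}\Big(\log\max_{m>j}|A_{jm}|-2\Big).$$
\end{lemma}

\begin{proof}
We use Jensen's inequality for a complex polynomial $f$: the mean of $\log|f|$ over a circle centred at $0$ is at least $\log|f(0)|$. All logarithms below have integrable positive part.

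Write $\det J=F_1(\eta)$, a homogeneous polynomial of degree $n-1$. An exponential variable has the law of $(g_1^2+g_2^2)/2$, with $g_1,g_2$ independent standard normal variables. View $g_2$ as one coordinate of a planar normal vector and pass to polar coordinates. This gives
$$\eta_m=\alpha_m+\tfrac12\beta_m(1+\cos\varphi_m),$$
where $\alpha_m$ has the law of $g_1^2/2$, $\beta_m$ is exponential of mean one, $\varphi_m$ is a uniform angle, and all these variables are independent. For $z\in\mathbb C\setminus\{0\}$ put
$$\eta_m(z)=\alpha_m+\tfrac12\beta_m+\tfrac14\beta_m\big(ze^{\mathrm i\varphi_m}+z^{-1}e^{-\mathrm i\varphi_m}\big).$$
For each $z$ with $|z|=1$, the vector $\eta(z)$ has the law of $\eta$. The function $f(z)=F_1(z\eta(z))$ is a polynomial in $z$. By homogeneity, $|f(z)|=|F_1(\eta(z))|$ on the unit circle. Also $f(0)=F_1(u)$, where $u_m=\frac14\beta_me^{-\mathrm i\varphi_m}$. Therefore
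$$\E\log|F_1(\eta)|\ge\E\log|F_1(u)|.$$

The $u_m$ are independent and rotation invariant. So, by Jensen's inequality again, replacing one of them by $0$ in a polynomial cannot increase the expected logarithm of its modulus.

Let $F_j(u_j,\dots,u_n)$ be the determinant formed in the same way from the indices $j,\dots,n$, with $F_n=1$. When $u_j=0$, column $j$ of its matrix vanishes off the diagonal. Hence
$$F_j(0,u_{j+1},\dots,u_n)=\Big(\sum_{m>j}u_mA_{jm}\Big)F_{j+1}(u_{j+1},\dots,u_n).$$
By induction, $\E\log|F_1(u)|\ge\sum_{j<n}\E\log|\sum_{m>j}u_mA_{jm}|$. In the $j$th sum, replace by $0$ all variables except one with the largest $|A_{jm}|$. The lemma follows, since $\E\log|u_m|=\E\log\beta_m-\log4>-2$.
\end{proof}

From now on take $A_{jm}=-\ell\,(X_j-X_m)_1\,d_{jm}^{-\ell-2}$. Then $bJ$ is the Jacobian matrix of $(W_j)_{j<n}$ with respect to the first coordinates of $X_1,\dots,X_{n-1}$.

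\begin{lemma}\label{jac}
Averaged over positions and powers, $\E\log|\det J|\ge\frac{\ell+1}d(n-1)\log n-Cn$.
\end{lemma}

\begin{proof}
Put $q=\ell+1$, $L=n-j$ and $A^*=\max_{m>j}|A_{jm}|$. Given $X_j$, this is the maximum of $L$ independent variables. The cube contains a sector at $X_j$, of radius $1/2$ and fixed solid angle, on which $|A_{jm}|\ge cd_{jm}^{-q}$. Hence $\P(|A_{jm}|\ge v\mid X_j)\ge cv^{-d/q}$ for $v\ge1$. Also $|A_{jm}|\ge c|(X_j-X_m)_1|$, so $\P(|A_{jm}|<v\mid X_j)\le Cv$.

It follows that $\P(A^*<v)$ is at most $\exp(-cLv^{-d/q})$ for $v\ge1$, and at most $Cv$ for $v\le1$. Thus
$$\E\log_+(L^{q/d}/A^*)=\int_0^{L^{q/d}}\P(A^*<v)\,\frac{dv}v\le C .$$
Now apply Lemma~\ref{det} given the positions, and use $(n-1)!\ge(n/e)^{n-1}$.
\end{proof}

\subsection{The entropy of the levels}
We may assume $\Delta>1$. Then $\Delta=bk^{(\ell+1)/d}$, and $\ell+1>d$ by \eqref{basic}.

Obtain $X'$ from $X$ by resampling the first coordinates of $X_1,\dots,X_{n-1}$ independently and uniformly within their cells. Primes denote quantities computed from $(X',\eta)$, which has the law of $(X,\eta)$. Let $x,x'\in\R^{n-1}$ be the two vectors of first coordinates, and define the linear approximation
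$$L=(W_j')_{j<n}+bJ'(x-x').$$
Given $(X',\eta)$, the vector $x$ is uniform on a cube of side $\eps$. So $L$ is uniform on a parallelepiped of volume $(b\eps)^{n-1}|\det J'|$. Each value of $\lfloor kL/w\rfloor$ corresponds to a cube of side $w/k$. Since $(b\eps k/w)n^{(\ell+1)/d}\ge\Delta/2$, Lemma~\ref{jac} gives
\begin{equation}\label{lin}
H\big(\lfloor kL/w\rfloor\,\big|\,X',\eta\big)\ge(n-1)\log\frac{b\eps k}w+\E\log|\det J'|\ge n\log\Delta-Cn .
\end{equation}

Put $Z_j=\lfloor kL_j/w\rfloor-\lfloor ke^{\xi_j^W/k}\rfloor$. Then $|Z_j|\le1+W_j/w+k|W_j-L_j|/w$. On $\Gamma_j$, Taylor's formula gives $|W_j-L_j|\le Cb\eps^2S'_{\ell+2}(X_j')$. Because $d\ge2$,
$$kb\eps^2\sigma_{\ell+2}/w\le bk^{(\ell+2)/d-1}\le k^{2/d-1}\le1 .$$
Off $\Gamma_j$ we use $|W_j-L_j|\le W_j+W_j'+Cb\eps S'_{\ell+1}(X_j')$ and $b\eps\sigma_{\ell+1}/w\le\Delta/k\le1$. Lemma~\ref{mom} and \eqref{gam} now give
$$\E\log(1+|Z_j|)\le C+\P(\Gamma_j^c)\log k\le C .$$
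So $H(Z_j)\le C$ by \eqref{int}. The vector $\lfloor kL/w\rfloor$ is a function of $\xi^W$ and $Z$, and $(\xi^X,\xi^\eta)$ is a function of $(X',\eta)$. Therefore
$$H(\xi^W\mid\xi^X,\xi^\eta)\ge H(\xi^W\mid X',\eta)\ge H\big(\lfloor kL/w\rfloor\,\big|\,X',\eta\big)-Cn .$$
With \eqref{lin}, this proves Theorem~\ref{key}(ii). \qed

\section{Proof of Theorem~\ref{key}(iii) by Reconstruction}\label{S5}

\subsection{Good devices}
Let $T_0\le T\le T_*:=\min\{k,1/r\}^{c_0}$. Here $T_0$ is a large constant. The small constant $c_0$ is chosen after all other exponents, and then $k_0$ is chosen so that $T_*\ge T_0$. We may therefore assume that $r$, and any fixed positive power of $1/k$, are smaller than any fixed power of $1/T$. Only finitely many such comparisons are made.

The devices $1,\dots,n_T$, where $n_T=\lceil n/T\rceil$, are called \emph{anchors}. Put
$$K=T^{4/p},\qquad R=(T^4K)^{1/\ell},\qquad\rho=r/R,\qquad t=T^3R^{d+\ell}/k .$$
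For a polynomial $f$ on $\R^d$ of degree at most two, let $\|f\|$ be the largest modulus of a coefficient. Fix a finite family $\mathcal U$ of balls, whose concentric doubles lie in $\{1\le|y|\le2\}$, such that every such $f$ satisfies $|f|\ge c\|f\|$ throughout one of the doubles. By equivalence of norms, small balls centred on a fine net of $\{5/4\le|y|\le7/4\}$ will do.

Let $\kappa$ be the constant of Lemma~\ref{G3} below. A device $i>n_T$ is \emph{$T$-good} if the following hold.
\begin{itemize}
\item[(G1)] $1/T\le\eta_i\le\log T$, $\ w/T\le W_i\le Tw$, and $\operatorname{dist}(X_i,\partial\mathcal D)\ge1/T$.
\item[(G2)] For each $U\in\mathcal U$ and each sign there is an anchor $j$ with
$$X_j\in X_i+\rho U,\qquad W_j\le Kw,\qquad0<\pm\log(\eta_jd_{ij}^{-\ell}/W_i)\le t .$$
\item[(G3)] For each sign there is an anchor $j$ with
$$d_{ij}\ge rT^{-\kappa},\qquad\eta_jd_{ij}^{-\ell}\ge2W_i,\qquad0<\pm\log(\eta_id_{ij}^{-\ell}/W_j)\le T^\kappa/k .$$
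\end{itemize}

\begin{lemma}\label{rigid}
Suppose that two configurations have the same graph and the same $\xi_j$ for every anchor $j$, and that $i$ is $T$-good in both. Then $|\xi_i-\xi_i'|\le T^C$, where primes refer to the second configuration.
\end{lemma}

\begin{proof}
Put $F(y)=W_i|y-X_i|^\ell$ and $F'(y)=W_i'|y-X_i'|^\ell$. Let $j$ be an anchor given by (G2) in the first configuration. Since $\xi_j=\xi_j'$ and $\eps/\rho\le t$, we have $\eta_j'=F(X_j')e^{O(t)}$, and $(X_j'-X_i)/\rho$ lies in the double of $U$.

For the sign $+$, device $i$ hears $j$. Also $j$ hears $i$, because $\eta_id_{ij}^{-\ell}\ge T^{-1}(2\rho)^{-\ell}\ge Kw$. So the link is present in both configurations, and $F'(X_j')\le\eta_j'\le F(X_j')e^{Ct}$.

For the sign $-$, the link is absent in both. If $i$ does not hear $j$ in the second configuration, then $F'(X_j')>\eta_j'\ge F(X_j')e^{-Ct}$. Otherwise $j$ does not hear $i$ there, and
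$$F'(X_j')>\frac{W_i'\eta_i'}{W_j'}\ge\frac1{2T^2K}\ge Tw(3\rho)^\ell\ge F(X_j').$$

Put $\mu=(W_i'/W_i)^{2/\ell}$ and $v=(X_i'-X_i)/\rho$. We have shown that, in the double of each $U\in\mathcal U$, the polynomial
$$f(y)=\mu|y-v|^2-|y|^2=\frac{F'(X_i+\rho y)^{2/\ell}-F(X_i+\rho y)^{2/\ell}}{W_i^{2/\ell}\rho^2}$$
takes a value at most $Ct$ and a value at least $-Ct$. On one of these balls $f$ has constant sign and $|f|\ge c\|f\|$. Hence $\|f\|\le Ct$, which gives $|\log(W_i'/W_i)|\le Ct$ and $|X_i'-X_i|\le Ct\rho$.

Now let $j$ be an anchor given by (G3) in the first configuration. The quantities $d_{ij},\eta_j,W_j,W_i$ agree in the two configurations up to factors $1+O(T^C/k)$. So $i$ hears $j$ in both, and in both the link is present exactly when $j$ hears $i$. The two signs then give $|\log(\eta_i'/\eta_i)|\le T^C/k$.
\end{proof}

\subsection{Anchors that fix the position and the level}

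\begin{lemma}\label{G2}
For $i>n_T$, the probability that {\rm(G1)} holds and {\rm(G2)} fails is at most $C/T$.
\end{lemma}

\begin{proof}
Condition on values of $X_i,\eta_i$ allowed by (G1). Fix $U$ and the sign. For an anchor $j$ put $a_j=\eta_jd_{ij}^{-\ell}$ and $V_j=W_i^{(j)}=W_i-ba_j$. Say that $j$ \emph{hits} $(v,I)$ if $X_j\in X_i+\rho U$ and $\pm\log(a_j/v)\in I$. For fixed $v\in[w/(2T),Tw]$ and a fixed interval $I\subset[-2t,2t]$ we have $v(2\rho)^\ell\le1$, and so
\begin{equation}\label{hit}
\P\big(j\text{ hits }(v,I)\big)\asymp v\rho^{d+\ell}|I|=\frac vw\cdot\frac{T^3}n\cdot\frac{|I|}t .
\end{equation}

Let $E_j$ be the event that $V_j\in[w/(2T),Tw]$ and no anchor other than $j$ hits $(V_j,[t/5,4t/5])$. Let $F_j$ be the event that $j$ hits $(V_j,[2t/5,3t/5])$. On $F_j$ we have $V_j\le W_i\le(1+2b)V_j$. If $F_j$ and $F_{j'}$ both occur, with $j\ne j'$, then $|\log(V_j/V_{j'})|\le2b\le t/5$, and so $E_j$ fails. Thus the events $E_j\cap F_j$ are disjoint. Neither $E_j$ nor $V_j$ involves device $j$. By \eqref{hit} and symmetry,
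$$1\ge\sum_{j\le n_T}\P(E_j\cap F_j)\ge c\,n_T\frac{T^2}n\,\P(E_1)\ge cT\,\P(E_1).$$

Also $\P(a_1>w)\le Cr^d\le C/T$. If (G1) holds and $a_1\le w$, then $0\le\log(W_i/V_1)\le t/10$. If in addition $E_1$ fails, then some anchor hits $(W_i,(0,t])$.

It remains to exclude, on (G1), that such an anchor $j$ has $W_j>Kw$. In that case $V_j\in[w/(2T),Tw]$ and $j$ hits $(V_j,[-2t,2t])$. Also $W_j^{(i)}>Kw/2$, because $b\eta_i\rho^{-\ell}\le w$. Neither $V_j$ nor $W_j^{(i)}$ depends on $\eta_j$. Integrate first over $\eta_j$, then apply Lemma~\ref{mom}(a) given $X_j$, and finally integrate over $X_j$. The expected number of such anchors is at most
$$Cn_T\cdot Tw\rho^\ell t\cdot K^{-p}\cdot\rho^d\le C/T .\qedhere$$
\end{proof}

\subsection{Anchors that fix the power}
Condition (G3) involves the levels of the anchors at precision about $1/k$, where they are strongly dependent. We first count anchors in a wide window. We then pass to a narrow window, using only the randomness of device $i$.

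\begin{lemma}\label{G3}
There is $\kappa=\kappa(d,\ell)$ such that, for $i>n_T$, the probability that {\rm(G1)} holds and {\rm(G3)} fails is at most $C/T$.
\end{lemma}

\begin{proof}
Partition $\mathcal D$ into congruent cubes of diameter between $r/(16R)$ and $r/(8R)$. Condition on $X_i\in Q$, where $Q$ is one of these cubes and contains a point at distance at least $1/T$ from $\partial\mathcal D$. Let $x_0$ be its centre. The ball $B$ of radius $3Rr$ about $x_0$ is at distance at least $1/(2T)$ from $\partial\mathcal D$.

\emph{Step 1: a local approximation of the level.} Put $\rho_1=n^{-1/d}k^{1/(4d)}\le r$. With sums over a fixed set of $n-2$ indices not containing $i$, define
\begin{align*}
M(y)&=(n-2)\int_{z\in\mathcal D,\ |z-y|>\rho_1}|z-y|^{-\ell}dz,\\
\widetilde W(y)&=\tau N_0+bM(x_0)+b\sum_{m:\,|X_m-y|\le\rho_1}\eta_m|X_m-y|^{-\ell}.
\end{align*}
The law $\nu$ of $\widetilde W(y)$ is the same for all $y\in B$.

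The terms of $S_\ell(y)$ with $|X_m-y|>\rho_1$ have total mean $M(y)$. By \eqref{far}, the variance of their sum is at most $C\rho_1^{-\ell}\sigma_\ell\le C\sigma_\ell^2k^{-\ell/(4d)}$. For $y\in B$, the symmetric difference of $\mathcal D-y$ and $\mathcal D-x_0$ has volume at most $CRr$ and lies at distance at least $1/(2T)$ from the origin. So $|M(y)-M(x_0)|\le CnRrT^\ell$. Since $bn\le b\sigma_\ell\le w$,
\begin{equation}\label{approx}
\E|W(y)-\widetilde W(y)|\le\zeta w\quad(y\in B),\qquad\zeta:=C\big(k^{-\ell/(8d)}+RrT^\ell\big).
\end{equation}
Note that $\zeta$ is smaller than any fixed power of $1/T$.

Choose $w_*$ with $\nu([w_*,\infty))\ge1/T\ge\nu((w_*,\infty))$. Lemma~\ref{mom} and \eqref{approx} give $\nu([cw,\infty))\ge1/2$ and $\nu((Kw,\infty))\le1/(2T)$. Hence
\begin{equation}\label{quant}
w_*\ge cw,\qquad\nu([w_*,Kw])\ge1/(2T).
\end{equation}
Apply \eqref{approx} to $W_i^{(1)}$, and note that $W_i-W_i^{(1)}\le w/k$ outside an event of probability $Cr^d$. This gives
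\begin{equation}\label{Wi}
\P(W_i>2w_*)\le C/T .
\end{equation}

Let $\cS$ be the set of anchors $j$ with
$$r/(2R)\le|X_j-x_0|\le2Rr,\qquad\eta_j\ge10\log T,\qquad W_j^{(i)}\ge w_*/2 .$$
Put $v_j(x)=\log W_j^{(i)}+\ell\log|X_j-x|$ and
$$\Lambda_s(x,u)=s^{-1}\,\mathrm{Card}\{j\in\cS:\ u\le v_j(x)\le u+s\}.$$
These objects do not depend on $(X_i,\eta_i)$.

\emph{Step 2: a wide window.} We claim that there is $\kappa_1$ such that, if $s$ is any fixed positive power of $1/T$, then
\begin{equation}\label{wide}
\P\big(\Lambda_s(x,u)<kT^{-\kappa_1}\big)\le C/T\qquad(x\in Q,\ |u|\le2\log T).
\end{equation}
Let $\widetilde W_j=\widetilde W(X_j)$, with the sum over $m\notin\{i,j\}$. Let $N^*$ be the number of anchors with
$$\eta_j\ge10\log T,\quad\widetilde W_j\in[w_*,Kw],\quad\log\widetilde W_j+\ell\log|X_j-x|\in[u+\tfrac s3,u+\tfrac{2s}3].$$
These conditions force $r/R\le|X_j-x|\le Rr$. For a given value of $\widetilde W_j$, the last condition defines a shell in $B$ of volume at least $cs(r/R)^d$. By Fubini's theorem and \eqref{quant},
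$$\E N^*\ge c\,n_T\,T^{-11}s(r/R)^d\ge4ksT^{-\kappa_1},$$
where $\kappa_1$ does not depend on $s$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Resampling one device changes $N^*$ by at most the sum, over its old and new positions $z$, of
$$\mathbf 1\{z\in B\}\big(1+\text{number of other devices, apart from $i$, within $\rho_1$ of }z\big).$$
Hence $\operatorname{Var}N^*\le Cn|B|(1+n\rho_1^d)^2\le CR^dk^{3/2}$. By Chebyshev's inequality, $N^*\ge2ksT^{-\kappa_1}$ with probability at least $1-1/T$.

By \eqref{approx} and \eqref{quant}, the expected number of anchors in $B$ with $|W_j^{(i)}-\widetilde W_j|>sw_*/6$ is at most $CR^dk\zeta/s$. With probability at least $1-1/T$ there are at most $ksT^{-\kappa_1}$ of them. Every other anchor counted by $N^*$ belongs to $\cS$ and has $v_j(x)\in[u,u+s]$. This proves \eqref{wide}.

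\emph{Step 3: comparison of windows.} We claim that, for $0<t_1\le s$,
\begin{equation}\label{L2}
\E\,\frac1{|Q|}\int_Q\int_\R(\Lambda_{t_1}-\Lambda_s)^2\,du\,dx\le R^C\big(k/t_1+k^2s^{1/2}\big).
\end{equation}
In this step lengths are measured in units of $r$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $Q$, and supported within distance $1/(4R)$ of $x_0$, with $|\nabla\chi|\le CR$. Put
$$\psi=t_1^{-1}\mathbf 1_{[0,t_1]}-s^{-1}\mathbf 1_{[0,s]},\qquad\Psi(z)=\int\psi(u+z)\psi(u)\,du .$$
Then $\Psi$ is continuous and supported in $[-s,s]$, with $\int\Psi=0$, $\int|\Psi|\le4$ and $\Psi(0)\le1/t_1$. Its primitive $\Psi_1(z)=\int_{-\infty}^z\Psi$ is bounded by $4$ and supported in $[-s,s]$. We have
$$\iint(\Lambda_{t_1}-\Lambda_s)^2\chi\,du\,dx=\sum_{j,j'\in\cS}\int\Psi(v_j-v_{j'})\,\chi\,dx .$$
The diagonal terms have expected sum at most $CR^dk/t_1$.

For $j\ne j'$ put $g=v_j-v_{j'}$ and $\delta=|X_j-X_{j'}|$. On the support of $\chi$, the distances to $X_j$ and $X_{j'}$ lie in $[1/(4R),3R]$. So there
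$$|\nabla g(x)|=\frac{\ell\,\delta}{|x-X_j|\,|x-X_{j'}|}\ge R^{-C}\delta,\qquad|\nabla^2g(x)|\le R^C\delta .$$
The level sets of $g$ are spheres or hyperplanes, which have bounded area inside a unit ball. By the coarea formula, the image under $g$ of Lebesgue measure on $\operatorname{supp}\chi$ has density at most $R^C/\delta$. Hence $|\int\Psi(g)\chi|\le R^C/\delta$. Integration by parts also gives
$$\Big|\int\Psi(g)\chi\,dx\Big|=\Big|\int\Psi_1(g)\operatorname{div}\frac{\chi\nabla g}{|\nabla g|^2}\,dx\Big|\le R^C\frac s{\delta^2}.$$
The geometric mean of the two bounds is $R^Cs^{1/2}\delta^{-3/2}$, whatever the levels are. As $d\ge2$, the expected sum of $\delta^{-3/2}$ over pairs of anchors in $B$ is at most $CR^{2d}k^2$. Since $|Q|\ge cR^{-d}$, this proves \eqref{L2}.

\emph{Step 4: conclusion.} Let $u$ be $\log\eta_i+t_1$ or $\log\eta_i-2t_1$. The pair $(X_i,u)$ is independent of the functions $\Lambda$ and has density at most $1/|Q|$. By \eqref{L2},
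$$\P\big(|\Lambda_{t_1}-\Lambda_s|(X_i,u)\ge kT^{-\kappa_1}\big)\le T^{\kappa_2}\big(1/(kt_1)+s^{1/2}\big),$$
where $\kappa_2>0$ depends on neither $s$ nor $t_1$. Take $s=T^{-2\kappa_2-2}$ and $t_1=T^{\kappa_2+1}/k$. On (G1) we have $|u|\le2\log T$. So by \eqref{wide} and \eqref{Wi}, outside an event of probability $C/T$, condition (G1) implies $W_i\le2w_*$ and $\Lambda_{t_1}(X_i,u)>0$ for both values of $u$.

In that case $\log(W_j^{(i)}d_{ij}^\ell/\eta_i)$ lies in $[t_1,2t_1]$ for one $j\in\cS$ and in $[-2t_1,-t_1]$ for another. By \eqref{shift} and $b\le t_1/T$, the values of $\log(W_jd_{ij}^\ell/\eta_i)$ lie in $[t_1,3t_1]$ and $[-2t_1,-t_1/2]$ respectively. Both anchors satisfy $d_{ij}\ge r/(4R)$ and
$$2W_id_{ij}^\ell\le8W_j^{(i)}d_{ij}^\ell\le8e^{2t_1}\eta_i\le10\log T\le\eta_j .$$
This is (G3), once $T^\kappa\ge\max\{4R,3kt_1\}$.
\end{proof}

\subsection{The entropy bound}
Fix $i$, and take two configurations that are conditionally independent copies given $(G,\xi_1,\dots,\xi_{i-1})$. Put $Z=\xi_i-\xi_i'$. Conditioning also on $\xi_i'$ does not change the conditional entropy of $\xi_i$. So by \eqref{int},
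$$H(\xi_i\mid G,\xi_1,\dots,\xi_{i-1})\le H(Z)\le C+C\,\E\log(1+|Z|).$$
By Lemma~\ref{mom} and the definition of $\xi_i$, we always have $\log(1+|Z|)\le C\log n+\Xi$, where $\Xi\ge0$ and $\E\,\Xi\le C$.

Put $T_i=\max\{T_0,2n/i\}$. If $T_i\le T\le T_*$, then $i>n_T$. Condition (G1) fails with probability at most $CT^{-c}$, by Lemma~\ref{mom}. So Lemmas~\ref{rigid}--\ref{G3} give $\P(|Z|>T^C)\le CT^{-c}$. Integrating this tail bound yields
$$\E\log(1+|Z|)\le C+C\log T_i+CT_*^{-c}\log n .$$
At most $2n/T_*$ indices have $T_i>T_*$, and each of them contributes at most $C\log n$. Since $\sum_i\log T_i\le Cn$, the chain rule gives $H(\xi\mid G)\le Cn(1+T_*^{-c}\log n)$. This is at most $Cn\cE$ if the exponent in $\cE$ is small enough. Theorem~\ref{key}(iii) is proved. \qed

\section{Proof of Theorem~\ref{smb}, Corollary~\ref{phase}, Corollary~\ref{mcm} and Theorem~\ref{card}}\label{S6}

The following standard coding argument turns entropy bounds into equipartition.

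\begin{lemma}\label{aep}
Let $V$ and $Y$ take finitely many values, and let $Y$ take at most $M$ values. Then
$$\E|-\log P(V)-\log M|\le2H(V\mid Y)+2+\log M-H(V).$$
\end{lemma}

\begin{proof}
Since $P(y)P(v\mid y)\le P(v)$, we have
$$\E\frac{P(V\mid Y)}{MP(V)}\le\frac1M\sum_{y,v}P(v\mid y)\le1 .$$
So the logarithm of this ratio has positive part of mean at most $1$. Hence $\E(-\log P(V)-\log M)_+\le H(V\mid Y)+1$. Now use $|x|=2x_+-x$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{smb}.}
First condition on $N=n$. The density of $\log\eta_i$ is at most $1$, so $H(\xi_i^\eta)\ge\log k$. Also $H(\xi_i^X)=d\log(1/\eps)\ge\log n+(d-1)\log k$. These $2n$ variables are independent. By Theorem~\ref{key}(ii) and (iii),
$$H(G)\ge H(\xi)-H(\xi\mid G)\ge n(\log n+h)-Cn\cE .$$
Consequently $H(\bar G)\ge H(G)-\log n!\ge nh-Cn\cE$.

Each $Y_i$ takes at most $M_1=\eps^{-d}\lceil k\rceil\lceil\Delta\rceil\asymp ne^h$ values. Lemma~\ref{aep} with $M=M_1^n$, together with Theorem~\ref{key}(i), gives
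$$\E|-\log P(G)-n(\log n+h)|\le Cn\cE .$$
The multiset $\bar Y$ of the $Y_i$ takes at most $\binom{M_1+n-1}n\le e^{nh+Cn}$ values. By exchangeability, the conditional law of $\bar G$ given $Y$ depends only on $\bar Y$. So $H(\bar G\mid\bar Y)\le H(G\mid Y)$, and Lemma~\ref{aep} gives $\E|-\log P(\bar G)-nh|\le Cn\cE$.

Now let $N$ be Poisson. Both $G$ and $\bar G$ determine $N$, and $H(N)=O(\log\lambda)$. For $\lambda/2\le n\le2\lambda$, the values of $w,k,\Delta,\cE$ at $n$ and at $\lambda$ are comparable. So, after enlarging $k_0$, the bounds above apply to these $n$. Moreover $h(n)=h(\lambda)+O(1)=O(\log\lambda)$. Replacing $n$ by $\lambda$ in the centring terms therefore costs $O(\lambda+|n-\lambda|\log\lambda)$, which has mean $O(\lambda)$. The other values of $N$ contribute at most $C\,\E[N^2+\lambda\log\lambda;\ N\notin[\lambda/2,2\lambda]]=O(1)$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{phase}.}
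Here $\cE=O(1)$. If $N_0=0$, then $b=r^{-\ell}/\sigma_\ell$, so
$$bk^{(\ell+1)/d}=k^{1/d}\lambda^{\ell/d}/\sigma_\ell=\lambda^{(\alpha-(d-\ell)_+)/d+o(1)} .$$
If $\gamma=0$, then $\Delta=1$. Apply Theorem~\ref{smb}. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{mcm}.}
By Theorem~\ref{smb} and Markov's inequality, there is $C_\theta$ such that the graphs $g$ with $|-\log P(g)-\lambda(\log\lambda+h)|\le C_\theta\lambda\cE$ form a set of probability at least $\max\{\theta,1-\theta/2\}$. The size of this set gives the upper bound. Any set of probability at least $\theta$ meets it in probability at least $\theta/2$, which gives the lower bound. The proof for $\bar G$ is the same. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{card}.}
\emph{Upper bound.} Warren's theorem \cite{War} states that $u$ real polynomials of degree at most $q$ in $v\le u$ variables have at most $(4equ/v)^v$ sign patterns without zeros. Treat $X_i$, $\eta_i^{2/\ell}$ and $W_i^{2/\ell}$ as $(d+2)n$ free variables. The graph is determined by the signs of the $n(n-1)$ cubic polynomials $\eta_i^{2/\ell}-W_j^{2/\ell}|X_i-X_j|^2$. Increasing the variables $\eta_i^{2/\ell}$ slightly removes all zeros without changing the graph. So $\mathrm{Card}(\mathcal G_n)\le(Cn)^{(d+2)n}$.

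\emph{Lower bound.} As in \cite{MM,Sau}, we use a few test vertices to distinguish many types of vertex. The extra degree of freedom comes from a row of very strong transmitters, along which the level oscillates. Rescaling space and powers preserves received powers, so we may use positions anywhere in $\R^d$. Take $\tau N_0=1$ and $M=\lfloor n/\log n\rfloor$. Write $[M]=\{1,\dots,M\}$ and let $e_1,\dots,e_d$ be the standard basis.

Put $S(x)=\sum_{s\in[M]}|x-se_1|^{-\ell}$. For $L$ large and all $s,q\in[M]$, the intermediate value theorem gives $t_{s,q}\in(s,s+1/4)$ with $S(t_{s,q}e_1)=L+q$. For small $\zeta>0$ consider the $M^{d+1}$ \emph{sites}
$$x=t_{s,q}e_1+\frac\zeta\ell\sum_{a=2}^dz_ae_a,\qquad s,q,z_2,\dots,z_d\in[M].$$
Let $\omega$ range over the $d+1$ unit vectors
$$e_2,\qquad-e_2,\dots,-e_d,\qquad-(\zeta/\ell)e_1-(1-\zeta^2/\ell^2)^{1/2}e_2 .$$
Put $F(x)=1+(\zeta/R)S(x)$, where $R$ is now a free large parameter. As $R\to\infty$,
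$$\Phi_\omega(x):=\frac R\zeta\log\frac{F(x)|x-R\omega|^\ell}{R^\ell}-L\ \longrightarrow\ S(x)-L-\frac\ell\zeta\langle\omega,x\rangle .$$
As $\zeta\to0$, these limits tend respectively to
$$q-z_2,\qquad q+z_2,\dots,q+z_d,\qquad q+z_2+t_{s,q}.$$
Fix $\zeta$ small and then $R$ large. At every site, each $\Phi_\omega(x)$ is then within $1/3$ of an integer in $[-M,3M]$, and these $d+1$ integers determine the site.

Suppose for the moment that a device at $y$ has level $F(y)$. At each point $R\omega$ place $4M$ test devices, with powers
$$R^\ell\exp\{(\zeta/R)(L+j+\tfrac12)\},\qquad-M\le j<3M .$$
A device at a site $x$ hears the $j$th of them exactly when $\Phi_\omega(x)<j+\frac12$. Choose $P_1$ so large that these test devices hear power $P_1$ from every site. Then choose alternately distant points $y_j$ and large powers $P_{j+1}$, for $1\le j<M$, such that
$$P_j<F(y_j)|x-y_j|^\ell<P_{j+1}\quad\text{for all sites }x .$$
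At each $y_j$ place a test device strong enough to be heard at every site. A \emph{type} is a site together with one of the powers $P_1,\dots,P_M$. The $M^{d+2}$ types are linked to distinct sets of test devices, and all the inequalities involved can be taken strict.

Finally, place a device of power $\zeta/(Rb)$ at each point $se_1$, $s\in[M]$. We have used at most $(4d+6)M$ labels. Give the remaining devices arbitrary types, and perturb coinciding positions slightly. As $b\to0$, the level of each test device and each typed device tends to the value of $F$ at its position. So for small $b$, different assignments of types give different graphs. Hence
$$\mathrm{Card}(\mathcal G_n)\ge M^{(d+2)(n-(4d+6)M)},$$
which is the required bound. \qed

\section{Conclusion}\label{S7}
We have proved an SMB theorem and a McMillan theorem for super-critical SINR networks under the actual link rule, in dimension $d\ge2$, with uniform positions, exponential powers and common thresholds. The error is bounded per device once $k$ and $\lambda/k$ exceed a power of $\log\lambda$. Interference contributes $\log_+(\tau\gamma k^{(\ell+1)/d})$ nats per device to a typical network. It contributes one full degree of freedom per device to the space of all networks.

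We have not identified the term of order $\lambda$. Nor have we treated dimension one, equal powers, link probabilities of order one, or the unlabelled network when $k$ grows more slowly than a power of $\log\lambda$. Equal powers would need a substitute for Lemma~\ref{det}, which relies on the randomness of the powers.

\begin{thebibliography}{99}
\bibitem{BD} Baker, O. and Dettmann, C. P. (2026). Entropy and distributed source coding of connected soft random geometric graphs. arXiv:2605.04703.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{CS} Choi, Y. and Szpankowski, W. (2012). Compression of graphical structures: fundamental limits, algorithms, and experiments. \emph{IEEE Trans. Inform. Theory} 58, 620--638.

\bibitem{DA} Doku-Amponsah, K. (2012). Asymptotic equipartition properties for hierarchical and networked structures. \emph{ESAIM Probab. Stat.} 16, 114--138.

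\bibitem{DBT} Dousse, O., Baccelli, F. and Thiran, P. (2005). Impact of interferences on connectivity in ad hoc networks. \emph{IEEE/ACM Trans. Netw.} 13, 425--436.

\bibitem{Her} Herman, M. R. (1983). Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. \emph{Comment. Math. Helv.} 58, 453--502.

\bibitem{Kau} Kaufman, R. (1968). On Hausdorff dimension of projections. \emph{Mathematika} 15, 153--155.

\bibitem{Mah} Mahler, K. (1962). On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 341--344.

\bibitem{MM} McDiarmid, C. and M\"uller, T. (2014). The number of disk graphs. \emph{European J. Combin.} 35, 413--431.

\bibitem{PS} Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} 102, 193--251.

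\bibitem{SAAD} Sakyi-Yeboah, E., Andam, P. S., Asiedu, L. and Doku-Amponsah, K. (2020). Large deviations, Sharron-McMillan-Breiman theorem for super-critical telecommunication networks. arXiv:2011.04479.

\bibitem{SAAD2} Sakyi-Yeboah, E., Andam, P. S., Asiedu, L. and Doku-Amponsah, K. (2021). Large deviations and information theory for sub-critical SINR random network models. arXiv:2104.03443.

\bibitem{SAD} Sakyi-Yeboah, E., Asiedu, L. and Doku-Amponsah, K. (2019). Local large deviation principle, large deviation principle and information theory for the signal-to-interference-plus-noise ratio graph models. arXiv:1909.04529.

\bibitem{SKD} Sakyi-Yeboah, E., Kwofie, C. and Doku-Amponsah, K. (2020). Large deviation principle for empirical SINR measure of critical telecommunication networks. arXiv:2005.05165.

\bibitem{Sau} Sauermann, L. (2021). On the speed of algebraically defined graph classes. arXiv:1908.11575.

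\bibitem{Sei} Seidel, R. (1993). Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}, Springer, 37--67.

\bibitem{VCB} Vippathalla, P. K., Coon, J. P. and Badiu, M.-A. (2026). On the entropy of a random geometric graph. arXiv:2601.10778.

\bibitem{War} Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\end{thebibliography}
\end{document}
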